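# A Sharp Computability Threshold for Attack-Aware Control under Reactive Sensor Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender (P1) steers a finite Markov decision process toward a goal using Boolean sensors. An attacker (P2) with perfect observation jams up to $k$ sensors in every round. It is known how to decide whether P1 can reach the goal with probability one. We determine when her optimal worst-case probability of success, the value, can be computed. Suppose that any two states differ in at least $d$ readings of each query. If $k<3d/2$, the value and near-optimal strategies for both players can be computed to any precision, and whether the value equals one is decidable in polynomial space. If $k\ge 3d/2$, no algorithm can distinguish value one from value at most $\eta$, for any fixed $\eta\in(0,1)$. The positive results hold for every one-sided partially observable stochastic game, concurrent or not, in which P1's observations never leave more than two candidate states. The negative result holds with three. We prove that the approximation algorithm terminates but give no bound on its running time.

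## I. Introduction

This paper studies the limits of automatic synthesis for systems whose sensors are jammed by a strategic attacker. We ask how many sensors the attacker may jam before the defender's best guaranteed probability of success becomes uncomputable.

Consider a UAV that must fly through one of two corridors, only one of which is clear. It can hover and collect readings, but the attacker sees the true state and chooses which readings to suppress. Certainty may never come. Depending on the probabilities, the UAV may still be able to make its risk arbitrarily small, or it may be unable to beat a coin toss (Section V).

Udupa et al. [1] modeled such interactions as games with a partially controlled observation function and studied winning with probability one. That analysis classifies both situations above as losing. Telling them apart requires the value of the game.

The usual protection against jamming is redundancy. If any two states differ in at least $d$ readings and $k<d$ sensors are jammed, the state can be recovered, and planning reduces to a Markov decision process (MDP). For $k\ge d$ this reduction fails. The defender's posterior then depends on an attack strategy that she does not know.

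**Our Approach and Contributions.** We show that the boundary of computability is $k=3d/2$ (Theorem 1). Below it, each observation leaves at most two candidate states. At it, an observation can leave three.

First, with two candidate states, we prove that the attacker has near-optimal strategies described by finitely many beliefs. These give checkable upper bounds that converge to the value (Theorem 2). The same argument decides whether the value is one (Theorem 3). Both theorems allow an attacker who also acts on the plant and hides his moves. They need no discounting, mixing or revelation assumption.

Second, with three candidate states, we simulate a two-counter machine (Theorem 4). The attacker only jams. Even so, his choice of sensors forces the defender to submit her computation to an audit.

**Related Work.** Secure estimation identifies how many attacks permit exact recovery of the state [2]. Our threshold lies beyond exact recovery. For partially observable MDPs (POMDPs), approximating the reachability value [3] and deciding whether it is one [4] are undecidable, by reductions that hide more than three states.

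Approximation algorithms are known for posterior-deterministic POMDPs [5], revealing POMDPs [6], and games with common observations under a Doeblin condition [7]. These results restrict the belief dynamics and have no better-informed opponent. One-sided games do have such an opponent, and their *discounted* values can be approximated [8]. Without discounting, the Bellman operator has many fixed points, and iterating it from above need not approach the value.

Our proofs borrow several tools. Upper bounds are represented by convex envelopes of finitely many points, as in [8], and implemented by the splitting argument of Aumann and Maschler [9]. Lowering an upper bound on a set where its error is largest is the "deflation" idea for fully observed games [10], [11]. Our test for value one extends the limit-sure analysis of concurrent games [12]. The reduction uses the weak equality test of Freivalds [13], amplified by repetition as in [14], and the familiar device of letting an opponent challenge zero tests [15].

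## II. Preliminaries and Problem Formulation

For a finite set $B$, let $\mathcal D(B)$ be the set of distributions on $B$. We write $\delta_s$ for the point mass at $s$ and $\mathrm{Supp}(x)$ for the support of $x$. All input numbers are rational.

**Definition 1 (Sensor-attack game, after [1]).** A sensor-attack game consists of:

- a finite MDP $\langle S,A,P,s_0\rangle$ and a goal set $F\subseteq S\setminus\{s_0\}$;
- a finite set $\Gamma$ of sensors, each a Boolean function on $S$;
- a set $\Sigma\subseteq 2^\Gamma$ of queries and a set $\mathcal B\subseteq2^\Gamma$ of attacks.

It is a *$(d,k)$-game* if any two distinct states differ on at least $d$ sensors of every query, and $\mathcal B$ consists of all sets of at most $k$ sensors.

**Game Play.** In each round, P1 chooses a control action and a query $\sigma$, and the MDP moves to a new state. P2, who sees everything that has happened, then chooses $\beta\in\mathcal B$. P1 observes $\beta$ and the readings of the sensors in $\sigma\setminus\beta$. The play stops when it enters $F$.

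Both players may use memory and private randomization. P1 knows $s_0$; an uncertain initial state can be generated by the first transition. The *value* is
$$\mathrm{Val}=\sup_{\pi_1}\inf_{\pi_2}\Pr{}^{\pi_1,\pi_2}(\text{reach }F).$$

Our positive results hold in a wider model.

**Definition 2 (One-sided game).** A one-sided game has finite sets $S$, $\mathcal A$ and $\mathcal O$ of states, actions and observations, with $s_0$ and $F$ as above. For each state $s$, P2 has a nonempty polytope $Y_s$ of moves, given by linear inequalities. At $s$, the players simultaneously choose $a\in\mathcal A$ and $y_s\in Y_s$. The next state and observation are drawn with probability $\Delta(s',o\mid s,a,y_s)$, an affine function of $y_s$. P1 sees only her actions and the observations. P2 sees the whole history.

When each $Y_s$ is a simplex of mixed actions, this is the usual concurrent one-sided partially observable stochastic game. A sensor-attack game is obtained by taking $\mathcal A=A\times\Sigma$ and letting $y_s$ list a distribution on $\mathcal B$ for every action and successor state. We write $Y=\prod_sY_s$.

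**Ambiguity.** For $B\subseteq S$, let
$$\mathrm{Post}(B,a,o)=\{s'\notin F:\ \Delta(s',o\mid s,a,y_s)>0\text{ for some }s\in B,\ y_s\in Y_s\}.$$
A *candidate set* is a set obtained from $\{s_0\}$ by finitely many applications of $\mathrm{Post}$. The *ambiguity* of the game is the largest size of a candidate set.

**Problem 1.** Given a game and a rational $\varepsilon>0$, compute $\mathrm{Val}$ within $\varepsilon$, together with a strategy of P1 that guarantees $\mathrm{Val}-\varepsilon$.

**Theorem 1.** *Fix integers $d\ge1$ and $k\ge0$.*

1. *If $k<3d/2$, Problem 1 is solvable for $(d,k)$-games, and whether $\mathrm{Val}=1$ is decidable in polynomial space.*
2. *If $k\ge3d/2$, then for every $\eta\in(0,1)$, no algorithm distinguishes $(d,k)$-games with $\mathrm{Val}=1$ from those with $\mathrm{Val}\le\eta$.*

The constant $3/2$ comes from a standard count in list decoding from erasures (cf. [16]).

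**Lemma 1.** *A $(d,k)$-game with $k<3d/2$ has ambiguity at most two.*

*Proof.* Suppose three states are consistent with one observation. Every queried sensor on which they do not all agree must be jammed. Each such sensor separates exactly two of the three pairs. Summing over the pairs gives $3d\le2k$. ∎

Part 1 of Theorem 1 follows from Lemma 1 and Theorems 2 and 3. Part 2 follows from Theorem 4.

## III. Synthesizing near-optimal strategies with two candidate states

Fix a one-sided game of ambiguity at most two. Let $\mathcal S$ be the family of nonempty subsets of candidate sets. The space of *beliefs*
$$X=\bigcup_{B\in\mathcal S}\mathcal D(B)$$
is a finite union of points and closed segments. We use an extra symbol $\top$ for "the goal has been reached".

Given $x\in X$, $y\in Y$ and $a\in\mathcal A$, put
$$\xi_o(s')=\sum_s x(s)\,\Delta(s',o\mid s,a,y_s)\qquad(s'\notin F),$$
and let $|\xi_o|$ be the total mass of this vector. The *next belief* $x'$ equals $\xi_o/|\xi_o|\in X$ with probability $|\xi_o|$, and equals $\top$ with the remaining probability. We write $\mathbb E_{x,y,a}$ for expectation over $x'$. Every function on $X$ below is extended by the value $1$ at $\top$.

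Let $v_T(x)$ be the largest probability of reaching $F$ within $T$ rounds that P1 can guarantee when the initial state has distribution $x$. Every move of P2 is a mixture of vertices, so this is a finite zero-sum game. It satisfies the minimax theorem, and $v_T(\delta_{s_0})$ and an optimal strategy can be computed by linear programming. The functions $v_T$ increase with $T$. Let $v=\lim_Tv_T$.

**Lemma 2.** *The function $v$ is continuous on $X$. Moreover:*

1. *If $v(x)=1$ and $\mathrm{Supp}(\tilde x)\subseteq\mathrm{Supp}(x)$, then $v(\tilde x)=1$.*
2. *For every $x\in X$ there is $y\in Y$ with $\mathbb E_{x,y,a}\,v(x')\le v(x)$ for all $a$.*

*Proof.* Since P2 sees the initial state, the guarantee of a fixed $T$-round strategy of P1 has the form $\sum_sx(s)\alpha(s)$ with $\alpha(s)\in[0,1]$. Thus $v$ is a supremum of such functions and is Lipschitz. If $\sum_s x(s)\alpha(s)$ tends to one, so does $\alpha(s)$ for each $s\in\mathrm{Supp}(x)$. This proves 1).

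For 2), take an optimal strategy of P2 for $T+1$ rounds from $x$, and let $y^T$ be its first move. P1 may play any $a$ and continue optimally for the next belief. Hence, for all $T\ge T_0$,
$$v(x)\ge v_{T+1}(x)\ge\mathbb E_{x,y^T,a}\,v_{T_0}(x').$$
The right side is continuous in $y^T$, because $\xi\mapsto|\xi|\,v_{T_0}(\xi/|\xi|)$ extends continuously to $\xi=0$. Pass to a limit point $y$ of $(y^T)$, and then let $T_0\to\infty$. ∎

The numbers $v_T(\delta_{s_0})$ are lower bounds on the value. Upper bounds will come from the following objects.

**Definition 3 (Attack certificate).** Let $\mathcal C\subseteq X\times[0,1]$ be a finite set that contains $(\delta_s,1)$ for every $\{s\}\in\mathcal S$. Define
$$\varphi_{\mathcal C}(x)=\min\Big\{\sum_iw_ic_i:\ (x_i,c_i)\in\mathcal C,\ w_i\ge0,\ \sum_iw_ix_i=x\Big\}.$$
The set $\mathcal C$ is a *certificate* if every $(x,c)\in\mathcal C$ has an associated move $y\in Y$ such that
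$$\mathbb E_{x,y,a}\,\varphi_{\mathcal C}(x')\le c\qquad\text{for all }a\in\mathcal A.\tag{1}$$

The weights $w_i$ automatically sum to one. The function $\varphi_{\mathcal C}$ takes values in $[0,1]$, is convex on each segment, and can only decrease when pairs are added. The mandatory pairs alone form a certificate, and a finite union of certificates is a certificate.

**Lemma 3.** *Given a certificate $\mathcal C$ and an initial belief $x$, P2 has a finite-memory strategy under which $F$ is reached with probability at most $\varphi_{\mathcal C}(x)$, whatever P1 does.*

*Proof.* P2 stores one pair of $\mathcal C$. To *split* a belief $x$, he takes weights $w_i$ attaining $\varphi_{\mathcal C}(x)$. If the true state is $s$, he stores $(x_i,c_i)$ with probability $w_ix_i(s)/x(s)$. When $s$ has distribution $x$, the pair $(x_i,c_i)$ is stored with probability $w_i$, and conditionally on this event $s$ has distribution $x_i$.

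P2 first splits the initial belief. In each round he plays the move associated with the stored pair, computes the next belief from that pair and $(a,o)$, and splits it.

Condition on P1's actions and observations, on all pairs stored so far, and on whether $F$ has been reached. P1's next action is conditionally independent of the state. By induction, as long as $F$ has not been reached, the conditional distribution of the state is the stored belief. Let $C_t$ be the stored number at time $t$, or $1$ if $F$ has been reached. By (1), $C_t$ is a nonnegative supermartingale with $\mathbb E\,C_0=\varphi_{\mathcal C}(x)$. The bound follows. ∎

Define
$$u=\inf_{\mathcal C}\varphi_{\mathcal C},$$
where the infimum is over all certificates. Lemma 3 gives $u\ge v$. Since certificates are closed under finite unions, $u$ is convex on each segment. A bounded convex function on a closed segment is upper semicontinuous, so $u$ is upper semicontinuous on $X$.

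The next lemma shows how to improve a certificate. It expresses the fact that P1 gains nothing by circulating forever among beliefs.

**Lemma 4.** *Let $E\subseteq X$ be finite, let $h\in(0,1]$, and choose $y^x\in Y$ for each $x\in E$. Call $(x,a)$ closed if, under $y^x$ and $a$, every possible next belief is a convex combination of points of $E$. Suppose that*
$$\mathbb E_{x,y^x,a}\,u(x')<h$$
*for every pair $(x,a)\in E\times\mathcal A$ that is not closed. Then $u<h$ on $E$.*

*Proof.* There are finitely many pairs. Choose $\zeta\in(0,h)$ so that the displayed expectations are all at most $h-2\zeta$. The pairs have finitely many possible next beliefs, so a union of certificates gives a certificate $\mathcal C$ with $\varphi_{\mathcal C}\le u+\zeta$ at all of them. Put
$$\mathcal C'=\mathcal C\cup\{(x,h-\zeta):x\in E\},$$
and associate $y^x$ with the new pair at $x$.

The old pairs still satisfy (1). If $(x,a)$ is closed, then $\varphi_{\mathcal C'}\le h-\zeta$ at every possible next belief. If it is not closed, then $\mathbb E\,\varphi_{\mathcal C'}(x')\le\mathbb E\,u(x')+\zeta\le h-\zeta$. So $\mathcal C'$ is a certificate, and $u\le h-\zeta$ on $E$. ∎

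The bound on ambiguity enters through the following fact. For a nonempty compact $D\subseteq X$, let $\mathrm{Ends}(D)$ consist of the outermost points of $D\cap\mathcal D(B)$, for each $B\in\mathcal S$. Then $\mathrm{Ends}(D)\subseteq D$ has at most $2|\mathcal S|$ points, and every point of $D$ is a convex combination of them. A compact subset of a triangle need not have such a finite subset.

**Lemma 5.** *$u=v$ on $X$.*

*Proof.* The function $u-v$ is upper semicontinuous. It therefore attains its maximum $\gamma$ on a nonempty compact set $D_0\subseteq X$. Suppose $\gamma>0$, and put
$$c=\max_{D_0}v,\qquad D=\{x\in D_0:v(x)=c\},\qquad h=c+\gamma.$$
The set $D$ is nonempty and compact, and $u=h$ on $D$. Let $E=\mathrm{Ends}(D)$, and choose $y^x$ by Lemma 2(2). For every $x\in E$ and every action $a$,
$$\mathbb E_{x,y^x,a}\,u(x')\ \le\ \mathbb E_{x,y^x,a}\,v(x')+\gamma\ \le\ h.\tag{2}$$

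Suppose both inequalities are equalities. The first forces $u(x')-v(x')=\gamma$ at every possible next belief. This excludes $\top$ and gives $x'\in D_0$, so $v(x')\le c$. The second equality then forces $v(x')=c$. Hence every possible next belief lies in $D$, and $(x,a)$ is closed.

So the left side of (2) is less than $h$ for every pair that is not closed. Lemma 4 gives $u<h$ on $E$, which contradicts $E\subseteq D$. ∎

> **Algorithm 1: Value and strategies within $\varepsilon$**
>
> For $N=1,2,\dots$:
>
> 1. Compute $v_N(\delta_{s_0})$ and an optimal $N$-round strategy $\pi_1$.
> 2. Decide whether some certificate $\mathcal C$ with at most $N$ pairs has $\varphi_{\mathcal C}(\delta_{s_0})\le v_N(\delta_{s_0})+\varepsilon$.
> 3. If so, return $v_N(\delta_{s_0})$, $\pi_1$, and the attack given by Lemma 3.

**Theorem 2.** *On every one-sided game of ambiguity at most two, Algorithm 1 terminates and solves Problem 1. It also returns a finite-memory strategy of P2, with real algebraic probabilities, that holds every strategy of P1 to at most $\mathrm{Val}+\varepsilon$.*

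*Proof.* We first show that Step 2 is effective. Take the beliefs $x_i$, the bounds $c_i$ and their moves as real unknowns. For a pair $i$ and an action $a$, condition (1) says that there are weights $w_{o,j}\ge0$ with
$$\xi_o=\sum_jw_{o,j}\,x_j\quad\text{for all }o,\qquad 1-\sum_o|\xi_o|+\sum_{o,j}w_{o,j}\,c_j\le c_i.$$
The condition at $\delta_{s_0}$ is similar, and $x_i\in X$ is a finite disjunction of linear constraints. Step 2 is thus an existential sentence over the reals. Such a sentence is decidable, and an algebraic solution can be computed when one exists [17].

By Lemma 5, some certificate has $\varphi_{\mathcal C}(\delta_{s_0})\le v(\delta_{s_0})+\varepsilon/2$. Also, $v_N(\delta_{s_0})\ge v(\delta_{s_0})-\varepsilon/2$ for large $N$. So the algorithm terminates. At termination, Lemma 3 gives
$$v_N(\delta_{s_0})\le\mathrm{Val}\le\varphi_{\mathcal C}(\delta_{s_0})\le v_N(\delta_{s_0})+\varepsilon,$$
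which proves all three guarantees. ∎

Approximation alone cannot establish that the value is exactly one. For that question we use witnesses of bounded size.

Call $B\in\mathcal S$ *losing* if $v(x)<1$ for beliefs $x$ with support $B$. By Lemma 2(1), this does not depend on $x$, and the losing sets are upward closed in $\mathcal S$.

**Definition 4 (Trap).** For $\mathcal L\subseteq\mathcal S$, an *$\mathcal L$-trap* is a nonempty finite set $E\subseteq X$ with moves $y^x$ such that each pair $(x,a)\in E\times\mathcal A$ is closed or has a possible next belief with support in $\mathcal L$.

**Lemma 6.** *Let $\mathcal L$ be an upward closed family of losing sets.*

1. *Every belief in an $\mathcal L$-trap has losing support.*
2. *If some losing set is not in $\mathcal L$, there is an $\mathcal L$-trap of at most $2|\mathcal S|$ beliefs, none of which has support in $\mathcal L$.*

*Proof.* For 1), a pair that is not closed has $\mathbb E\,v(x')<1$. Since $u=v$, Lemma 4 applies with $h=1$.

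For 2), the beliefs with support outside $\mathcal L$ form a compact set, because $\mathcal S\setminus\mathcal L$ is downward closed. Let $c<1$ be the minimum of $v$ on this set, and let $D$ be the set of minimizers. Take $E=\mathrm{Ends}(D)$ with the moves of Lemma 2(2).

Suppose that no possible next belief of $(x,a)$ has support in $\mathcal L$. Then $v(x')\ge c$ always, while $\mathbb E\,v(x')\le c$. Hence $v(x')=c$ always. This excludes $\top$ and gives $x'\in D$, so $(x,a)$ is closed. ∎

**Theorem 3.** *For one-sided games of ambiguity at most two, whether $\mathrm{Val}=1$ is decidable in polynomial space.*

*Proof.* The family $\mathcal S$ has $O(|S|^2)$ members and can be computed by graph search and linear programming. Start with $\mathcal L=\emptyset$. While some $B\in\mathcal S\setminus\mathcal L$ is the support of a belief in an $\mathcal L$-trap of size at most $2|\mathcal S|$, add $B$ and its supersets in $\mathcal S$ to $\mathcal L$.

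By Lemma 6, this process ends with exactly the losing sets. By Lemmas 3 and 5, $\mathrm{Val}=v(\delta_{s_0})$. So $\mathrm{Val}=1$ if and only if $\{s_0\}\notin\mathcal L$ at the end.

A pair is closed exactly when $\sum_o|\xi_o|=1$ and each $\xi_o$ is a nonnegative combination of the beliefs in the trap. Support conditions are sign conditions. Each test is therefore an existential sentence over the reals of polynomial size, which can be decided in polynomial space [18]. ∎

**Complexity analysis.** For fixed $k$, a $(d,k)$-game has a description of polynomial size in the form of Definition 2, so Theorem 3 gives the bound stated in Theorem 1. Lemma 5 gives no estimate of the size of a certificate. We therefore claim no explicit bound on the number of iterations of Algorithm 1.

## IV. Undecidability with three candidate states

**Theorem 4.** *Let $k\ge2$ and let $\eta\in(0,1)$ be rational. From a two-counter machine one can construct a $(\lfloor2k/3\rfloor,k)$-game of ambiguity at most three, with a single query, such that $\mathrm{Val}=1$ if the machine halts and $\mathrm{Val}\le\eta$ otherwise.*

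Halting from zero counters is undecidable [19]. If $d\ge 1$ and $k\ge3d/2$, then $k\ge2$ and $\lfloor2k/3\rfloor\ge d$. So Theorem 4 implies Theorem 1(2).

Name the counters $c_2$ and $c_3$. An instruction increments a counter, halts, or tests a counter $c_p$. A test takes one branch if $c_p=0$, and otherwise decrements $c_p$ and takes the other branch.

**States and sensors.** A state consists of a *location* and a *hidden value* in
$$H=\{0,\ +_0,\ +_1,\ -_0,\ -_1\}.$$
Dropping the subscript gives the *type*, which is $0$, $+$ or $-$. The last two types are called *signed*. At the locations *start*, *goal* and *fail*, the hidden value is fixed to $0$.

Put $\mu=\lceil k/3\rceil$ and $\nu=k-2\mu$, so that $0\le\nu\le\mu$. The sensors are:

- $k$ copies of the indicator of each location;
- $\mu$ copies of the indicator of each signed value;
- $\nu$ copies of the indicator of the value $0$.

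P1 always queries all sensors. Distinct states differ in at least $\mu+\nu=\lfloor2k/3\rfloor$ readings. Distinct locations differ in $2k$ readings, so P1 always knows the location. Confusing four hidden values requires jamming all their indicators, of which there are at least $3\mu+\nu>k$. Hence the ambiguity is at most three.

Let $T_{ij}=\{0,+_i,-_j\}$. If the hidden value lies in $T_{ij}$, P2 can *show* $T_{ij}$ by jamming its $2\mu+\nu=k$ indicators. P1's observation is then the same for all three values. We call $T_{01}$ and $T_{10}$ the *challenge triples*.

**Steps.** Put $\theta=1/9$. For $\lambda\in\{1,2,3,\frac12,\frac13\}$, a *$\lambda$-step* lets the types $0$, $+$ and $-$ survive with probabilities
$$\theta,\qquad\theta\lambda^2,\qquad\theta\lambda^{-2},$$
respectively. A survivor moves to the indicated location and keeps its type. Otherwise the play returns to *start*. Subscripts are drawn afresh and uniformly at every transition.

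There are two variants of the $1$-step. In a *shuffle step*, a signed survivor receives a uniformly random sign. In a *bonus step*, type $-$ survives as type $-$ with probability $\theta$ and as type $0$ with a further probability $\theta$.

**Transitions.** Put $\kappa=\eta/2$. The initial location is *start*, the set $F$ is the location *goal*, and *fail* is absorbing.

1. From *start*, the play moves to *hub*, with types $0,+,-$ having probabilities $\frac12,\frac14,\frac14$.
2. At *hub*, P1 may *run*, which is a shuffle step to the first instruction. She may instead *commit*. Then a signed type moves to *fail*, while type $0$ moves to *goal* with probability $\kappa$ and to *start* otherwise.
3. An increment of $c_p$ is a $p$-step to the next instruction.
4. At a test of $c_p$, P1 claims "zero" or "positive". A $1$-step leads to a *check* location that records the test and the claim.
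5. At a check, P1 reports a three-element set $R\subseteq H$. If the hidden value is not in $R$, the play moves to *fail*. Otherwise, if $R$ is a challenge triple, a bonus step leads to an *audit*. For any other $R$, the play takes the claimed branch, by a $1$-step for "zero" and a $\frac1p$-step for "positive".
6. From the halting instruction, a bonus step leads to an audit.
7. In an audit, P1 takes any number of $1$-, $\frac12$- and $\frac13$-steps, and then a $1$-step to *hub*. When a claim "$c_p$ is zero" is audited, $\frac1p$-steps are forbidden. When a claim "$c_p$ is positive" is audited, the first step must be a $\frac1p$-step. After halting there is no restriction.

At a location that offers a choice, any unlisted action leads to *start*. Finitely many locations suffice.

A *trial* is the part of a play from a visit to *start* until the next visit to *start*, *goal* or *fail*. A *pass* runs from *hub* back to *hub* within a trial. Let $z$ be the product of the factors $\lambda$ used so far in the current pass. As long as all claims are true and no audit has begun, $z=2^{c_2}3^{c_3}$.

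The bonus step increases the probability of type $0$, by a relative amount of order $z^{-2}$. An audit of a false claim cannot return $z$ to $1$, and we will see that the resulting increase in the signed types cancels the bonus.

**Lemma 7.** *If the machine halts, then $\mathrm{Val}=1$.*

*Proof.* P1 makes only true claims and reports a triple containing all values consistent with her observation. She therefore never fails at a check. In each audit she returns $z$ to $1$, which the rules permit because her claims are true.

The computation is finite, so $z$ is bounded by some $Z$. By padding audits with $1$-steps, she gives every completed pass the same length $n$, whatever P2 does. In each trial she makes $K$ passes and then commits.

Fix a strategy of P2 and the history before a trial. Count steps $t$ from the first visit to *hub*, and define
$$M_t=\theta^{-t}\big(z_t^{-2}\,\mathbf 1[\text{type }+]+z_t^{2}\,\mathbf 1[\text{type }-]\big),\qquad N_t=\theta^{-t}\,\mathbf 1[\text{type }0].$$
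Both are set to zero once the trial has ended.

The survival probabilities make $M_t$ a martingale. Shuffles cause no difficulty because they occur at $z=1$. Since $\mathbb E\,M_0=\frac12$, the trial ends in *fail* with probability exactly $\theta^{Kn}/2$.

The process $N_t$ has zero drift except at a bonus step taken from type $-$, where its drift is $\theta^{-t}\ge M_t/Z^2$. Within each pass, $M_t\mathbf 1[\text{type }-]$ is a martingale from the shuffle onward, with mean $\frac14$. Stop it just before the bonus step of that pass, or when the trial ends. Optional stopping shows that each pass adds at least $1/(4Z^2)$ to $\mathbb E\,N_t$. Hence the trial ends in *goal* with probability at least $\kappa\theta^{Kn}K/(4Z^2)$.

Trials have bounded length, so the play reaches *goal* or *fail* almost surely. Summing over trials gives
$$\Pr(\textit{fail})\le\frac{2Z^2}{\kappa K}\Pr(\textit{goal}).$$
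Let $K\to\infty$. ∎

**Lemma 8.** *If the machine does not halt, then $\mathrm{Val}\le\eta$.*

*Proof.* Outside *start*, *goal* and *fail*, P2 always shows a triple $T_{ij}$ containing the hidden value. He reads the counters as the exponents of $2$ and $3$ in $z$. He takes $i\ne j$ at a check whose claim is false, and $i=j$ everywhere else. This determines the triple for a signed value. For the value $0$, he chooses uniformly between the two possibilities.

Subscripts are fresh and uniform, so the index $i$ is a fair coin, independent of the type and the past. We may therefore draw these coins in advance and derive the subscripts from them.

Fix the coins, P1's random choices, and the history before a trial. As long as the trial continues, P1's observations and actions now form a fixed sequence. The *mass* of a type at a point of this sequence is the probability of arriving there with that type. Call a report a *lie* if it differs from the triple shown. A lie sends the whole mass of at least one type to *fail*.

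Consider a completed pass in the sequence. Let $g$ and $b$ be the masses of type $0$ and of the signed types at its beginning. Let $m_0,m_+,m_-$ be the masses at its end, and let $L$ be the signed mass sent to *fail* during it. We claim that
$$m_0-m_+-m_-\le\max(g-b,0)+2L.\tag{3}$$

The quantities $m_+$, $m_-$ and $L$ do not depend on $g$, and $m_0$ is affine in $g$ with slope in $[0,1]$. So it suffices to treat $g=b$, and by scaling we take $g=b=2$. After $t\ge1$ steps, and before any lie or bonus, the three masses are
$$\theta^t\,(2,\ z^2,\ z^{-2}).$$

Let $n$ be the length of the pass, and let $m_*$ be the part of $m_0$ created by the bonus step. After that step there are no checks, and every factor $\lambda$ is at most one. Type $-$ thus survives at least as well as type $0$, and
$$m_0\le2\theta^n+m_*,\qquad m_*\le m_-.\tag{4}$$

*Case 1: the pass contains no lie.* Since the machine does not halt, the audit begins at the first false claim. There $z$ is a positive integer. The audit divides it by a positive integer $z'$, and $z'\ne z$ because the claim is false. Hence
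$$\Big|\frac z{z'}-\frac{z'}z\Big|=|z-z'|\,\frac{z+z'}{zz'}\ge\frac1z.$$
It follows that
$$m_++m_-=\theta^n\Big(2+\Big(\frac z{z'}-\frac{z'}z\Big)^2\Big)\ge\theta^n(2+z^{-2})=m_0.$$

*Case 2: the first lie occurs after $t<n$ steps.* The claims at all earlier checks were true, since a false one would have led to the audit. So $z$ is a positive integer at this point.

- If the lie removes type $0$, then $m_0=m_*\le m_-$.
- If it removes type $+$, then $L\ge\theta^tz^2\ge\theta^n$. By (4), $m_0-m_-\le2L$.
- If it removes only type $-$, then $m_*=0$, and the removed mass is $L_-=\theta^tz^{-2}$. Type $+$ survives each later step with probability at least $\theta^2$. Its mass $W$, measured when it fails or at the end of the pass, is therefore at least $\theta^tz^2\theta^{2(n-t)}$. So
$$L+m_+\ge L_-+W\ge2\sqrt{L_-W}\ge2\theta^n\ge m_0.$$

This proves (3).

At the first visit to *hub* we have $g=b=\frac12$. By induction, $g-b\le2L_{\rm tot}$ at every visit, where $L_{\rm tot}$ is the mass that has failed so far in the trial. If the sequence never commits, the trial cannot reach *goal*. If it commits, the trial reaches *goal* with probability $\kappa g$ and *fail* with probability $b+L_{\rm tot}\ge g/2$.

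Averaging over what was fixed and summing over trials gives $\Pr(\textit{goal})\le2\kappa\Pr(\textit{fail})\le\eta$. ∎

Lemmas 7 and 8 prove Theorem 4 and complete the proof of Theorem 1.

## V. An illustrative example

We return to the UAV. The first transition selects the clear corridor, $0$ or $1$, uniformly, and this choice never changes. At that transition and whenever the UAV hovers, a *level* in $\{0,1,2,3\}$ is drawn, using parameters $p,q\in(0,1)$:

- If corridor $0$ is clear, the level is $0$ with probability $p$ and $2$ otherwise.
- If corridor $1$ is clear, the level is $1$ with probability $q$ and $3$ otherwise.

The level is the state. Sensor $i\in\{1,2,3\}$ reports whether it is at least $i$, so jamming sensor $i$ confuses the levels $i-1$ and $i$. Flying through the clear corridor reaches the goal, and flying through the other leads to a failure state. Duplicated extra sensors identify the initial, goal and failure states. Table I compares three cases.

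**Table I. The corridor example.**

| Case | Almost-sure winning | Value |
|---|---|---|
| 1. No attack | yes | $1$ |
| 2. One jammed sensor, $p>q$ | no | $1$ |
| 3. One jammed sensor, $p\le q$ | no | $1/2$ |

In Case 1, the level reveals the corridor. In Cases 2 and 3, P2 can always leave the candidate set $\{0,1\}$ or $\{2,3\}$. Every finite sequence of these sets has positive probability for both corridors, so no flight is free of risk.

In Case 2, P1 counts the rounds in which her readings place the level in $\{0,1\}$. Under any attack, this has conditional probability at least $p$ if corridor $0$ is clear, and at most $q$ otherwise. Comparing the frequency with $(p+q)/2$ after many rounds makes her error arbitrarily small.

In Case 3, P2 jams as follows:

- At level $0$ he jams sensor $1$, and at level $3$ he jams sensor $3$.
- At level $1$ he jams sensor $1$ with probability $p/q$, and sensor $2$ otherwise.
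- At level $2$ he jams sensor $3$ with probability $(1-q)/(1-p)$, and sensor $2$ otherwise.

For either corridor, the sets $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$ then appear with probabilities $p$, $q-p$ and $1-q$. Assign the bound $\frac12$ to the initial belief and to the midpoints of these three segments, and the bound $0$ to the failure state. Together with the mandatory pairs, this is a certificate. Guessing attains $\frac12$.

The value thus jumps at $p=q$, so rounding the probabilities is unsafe. Iterating the Bellman operator from above also fails in Case 3, because hovering preserves the upper bound $1$ forever. In Lemma 4, hovering gives closed pairs and so does not prevent the bound from being lowered.

## VI. Conclusion and future work

For sensor networks of distance $d$ under $k$ reactive jams, the optimal probability of reaching a goal is computable exactly when $k<3d/2$. The underlying boundary lies between two and three candidate states, and it is also the boundary for deciding whether the value is one.

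Several questions remain. 1) We do not know the complexity of approximating the value of games with two candidate states. 2) Our reduction needs the attacker to choose when to audit, so it does not settle the case of three candidate states without an attacker. 3) The certificates rely on the reachability objective and on the attacker's knowledge of the state. General temporal logic objectives and partially informed attackers need further ideas.

## References

[1] S. Udupa, A. N. Kulkarni, S. Han, N. O. Leslie, C. A. Kamhoua, and J. Fu, "Synthesizing attack-aware control and active sensing strategies under reactive sensor attacks," arXiv:2204.01584, 2022.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Transactions on Automatic Control*, 2014.

[3] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, 2003.

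[4] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *ICALP*, 2010.

[5] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove, "Approximating the reachability value of posterior-deterministic POMDPs," arXiv:2602.07473, 2026.

[6] A. Asadi, K. Chatterjee, and D. Lurie, "The complexity of approximating the value in revealing POMDPs with long-run average objectives," arXiv:2609.01099, 2026.

[7] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480, 2026.

[8] K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld, "Solving zero-sum one-sided partially observable stochastic games," *Artificial Intelligence*, 2023.

[9] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[10] E. Kelmendi, J. Krämer, J. Křetínský, and M. Weininger, "Value iteration for simple stochastic games: Stopping criterion and learning algorithm," in *CAV*, 2018.

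[11] P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, and T. Winkler, "Approximating values of generalized-reachability stochastic games," in *LICS*, 2020.

[12] L. de Alfaro, T. A. Henzinger, and O. Kupferman, "Concurrent reachability games," *Theoretical Computer Science*, 2007.

[13] R. Freivalds, "Probabilistic two-way machines," in *MFCS*, 1981.

[14] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *FOCS*, 1989.

[15] T. Brihaye, V. Bruyère, and J.-F. Raskin, "On optimal timed strategies," in *FORMATS*, 2005.

[16] V. Guruswami, "List decoding from erasures: Bounds and code constructions," *IEEE Transactions on Information Theory*, 2003.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] J. Canny, "Some algebraic and geometric computations in PSPACE," in *STOC*, 1988.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
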